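\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\cK}{\mathcal K}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}\newcommand{\T}{\mathsf T}
\newcommand{\Rs}{R^{\text s}}\newcommand{\Ro}{R^{\text o}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}{\noindent\textit{\textbf{Proof:}} }
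\newcommand{\epf}{\hfill$\Box$}

\begin{document}

\title{The Capacity Region of a Class of Gaussian Vector Multiple Access Wiretap Channels with Confidential and Open Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the capacity region of a class of $K$-user Gaussian vector multiple access wiretap (MAC-WT) channels with confidential and open messages, under input covariance constraints. In this class the legitimate receiver can separate the users linearly, and then sees each of them better than the eavesdropper does, by an explicit margin. For single-antenna users it suffices that each separated signal-to-noise ratio (SNR) exceeds the user's SNR at the eavesdropper by one. The channel need not be degraded. The capacity region is the random coding region of Xu, Caire and Pan with Gaussian inputs. The converse rests on a new extremal inequality for independent inputs. We show that the margin cannot be reduced by more than a factor of two. For a symmetric channel with parallel main links of SNR $\beta$, we also find the secrecy sum capacity to within $\log(1+1/\beta)$ for a single-antenna eavesdropper of any strength.
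\end{abstract}

\section{Introduction}

The secrecy capacity of a channel with one transmitter and one eavesdropper has been known since the work of Wyner \cite{wyner}, Leung-Yan-Cheong and Hellman \cite{leung}, and Csisz\'ar and K\"orner \cite{ck}. With several independent transmitters, the signal of one user can hide the message of another. This is the advantage of the multiple access wiretap (MAC-WT) channel, and it is also the obstacle to a converse. One has to show that no choice of independent codebooks hides a message better than random codebooks do, and in general this is false \cite{heyener}.

Tekin and Yener \cite{ty1} found the secrecy sum capacity of the degraded scalar Gaussian MAC-WT channel. Ekrem and Ulukus \cite{eu} bounded the individual secrecy rates to within half a bit for a class of weak eavesdroppers. In \cite{ty2}, general gains were allowed and each user was given an open message, which need not be protected. Xu, Caire and Pan \cite{xcp} showed that the achievability argument of \cite{ty2} fails, and gave a region with additional inequalities that couple the secret rates of some users with the open rates of others. This region was carried over to Gaussian vector channels in \cite{xywc}, proven and enlarged for any number of users in \cite{xwc1}, and obtained under strong secrecy in \cite{xwc2}, where a matching converse is described as open. Known converses for Gaussian models give the secrecy sum capacity of degraded vector channels \cite{bmk}, bounds for a single helper \cite{tang}, and secure degrees of freedom \cite{xu,mu}.

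In this paper, we prove that the $K$-user region of \cite{xcp} is the capacity region for a class of Gaussian vector channels. The class requires the main channel matrix to have full column rank, and it compares the two receivers one user at a time (see (\ref{cond}) below). It contains open sets of non-degraded channels, for any number of users and any number of eavesdropper antennas. To our knowledge, no exact capacity region was known for such channels, even without open messages.

We also show that the condition is close to necessary, in two ways. If its margin is reduced by more than a factor of two, power control can beat the region. In a symmetric channel, aligned linear codes do better than Gaussian codebooks once the eavesdropper is slightly stronger than the legitimate receiver. We do not determine the capacity region outside the class. In particular, our main theorem does not cover a receiver with fewer antennas than the users have together.

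The converse uses an extremal inequality (Theorem~\ref{th:ext}), which we prove by comparing Fisher informations along a path to the Gaussian distribution. This method goes back to Stam \cite{stam} and Barron \cite{barron}, and was used for multiuser converses in \cite{lv}. Orthogonal decompositions of scores appear in \cite{abbn,mb}. The new point is the treatment of a noise that two users share at the eavesdropper.

\section{Channel Model}

Consider a set $\cK=\{1,\dots,K\}$ of users, a legitimate receiver with $n_{\text B}$ antennas and an eavesdropper with $n_{\text E}$ antennas. User $k$ has $d_k$ antennas. In each channel use, the two receivers observe
\begin{equation}\label{channel}
Y=\sum_{k\in\cK}\bH_kX_k+N_{\text B},\qquad Z=\sum_{k\in\cK}\bG_kX_k+N_{\text E}.
\end{equation}
The real matrices $\bH_k$ and $\bG_k$ are fixed and known to all. The noises are standard Gaussian vectors, independent over time. Write $\bH=[\bH_1,\dots,\bH_K]$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$. For $\cS\subseteq\cK$, let $\bar\cS=\cK\setminus\cS$ and $X_\cS=\{X_k:k\in\cS\}$.

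A code of length $n$ with secret rates $\Rs_k$ and open rates $\Ro_k$ consists of
\begin{itemize}
\item independent uniform messages $M_k\in[1:e^{n\Rs_k}]$ and $W_k\in[1:e^{n\Ro_k}]$, $k\in\cK$;
\item $K$ encoders with independent private randomness, where encoder $k$ maps $(M_k,W_k)$ to $X_k^n$ and satisfies
\begin{equation}\label{cov}
\frac1n\sum_{i=1}^n\E[X_{ki}X_{ki}^\T]\preceq\bQ_k
\end{equation}
for a given $\bQ_k\succ0$;
\item a decoder that estimates all $2K$ messages from $Y^n$.
\end{itemize}
For a single-antenna user, (\ref{cov}) is the usual power constraint, and we write $P_k$ for $\bQ_k$.

A rate tuple is achievable if there is a sequence of codes whose average error probability and leakage rate $\frac1nI(M_\cK;Z^n)$ both tend to zero. The capacity region $\mathscr C$ is the closure of the set of achievable tuples. The secrecy sum capacity is the maximum of $\sum_k\Rs_k$ over $\mathscr C$.

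\section{Main Results}

For $\cT\subseteq\cS\subseteq\cK$, define
\begin{align}
\bC_\cS&=\bI+\sum_{k\in\cS}\bH_k\bQ_k\bH_k^\T,\quad
\bE_\cS=\bI+\sum_{k\in\cS}\bG_k\bQ_k\bG_k^\T,\nonumber\\
f(\cS,\cT)&=\frac12\log\det\bC_\cS-\frac12\log\frac{\det\bE_\cK}{\det\bE_{\bar\cT}}.\label{f}
\end{align}
Thus $f(\cS,\cT)=I(X_\cS;Y|X_{\bar\cS})-I(X_\cT;Z)$ for independent inputs $X_k\sim\cN(0,\bQ_k)$. Let $\mathscr R$ be the set of nonnegative rate tuples satisfying
\begin{equation}\label{region}
\sum_{k\in\cS}\Rs_k+\sum_{k\in\cS\setminus\cT}\Ro_k\le f(\cS,\cT),\quad\forall\,\cT\subseteq\cS\subseteq\cK.
\end{equation}

\begin{theorem}\label{th:main}
Suppose that there are $d_k\times d_k$ matrices $\bB_k\succ0$ and numbers $\beta_k>0$ such that
\begin{equation}\label{cond}
\left\{
\begin{array}{l}
\bH^\T\bH\succeq\diag(\bB_1,\dots,\bB_K),\\[2pt]
\bB_k\succeq\beta_k\bQ_k^{-1},\quad\forall\,k\in\cK,\\[2pt]
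\bG_k^\T\bG_k\preceq\dfrac{\beta_k}{1+\beta_k}\bB_k,\quad\forall\,k\in\cK.
\end{array}\right.
\end{equation}
Then $\mathscr C=\mathscr R$.
\end{theorem}

\pf See Section~\ref{sec:proof}.\epf

\begin{remark}
The first line of (\ref{cond}) says that the legitimate receiver can extract $K$ parallel links with independent noises of covariances $\bB_k^{-1}$. For single-antenna users, take $\beta_k=\bB_kP_k$, the SNR of link $k$. Let $\gamma_k=\|\bG_k\|^2P_k$ be the SNR of user $k$ alone at the eavesdropper. The other two lines then read
\begin{equation}\label{scalar}
\gamma_k\le\frac{\beta_k^2}{1+\beta_k},\quad\forall\,k\in\cK,
\end{equation}
which holds whenever $\beta_k\ge\gamma_k+1$.

For any antenna numbers, suppose that $\bH^\T\bH\succ\diag(\bG_1^\T\bG_1,\dots,\bG_K^\T\bG_K)$. Then (\ref{cond}) holds as soon as the smallest eigenvalues of the $\bQ_k$ are large enough. To see this, take $\bB_k=(1+\epsilon)(\bG_k^\T\bG_k+\epsilon\bI)$ and $\beta_k=1/\epsilon$ with $\epsilon$ small.
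\end{remark}

\begin{remark}
Condition (\ref{cond}) does not involve the products $\bG_j^\T\bG_k$ with $j\ne k$, so it does not imply degradedness. Let $\bH=\bI_K$, $P_k=P$ and $Z=g\sum_kX_k+N_{\text E}$. This channel is degraded only if $g^2\le1/K$, whereas Theorem~\ref{th:main} applies for $g^2\le P/(1+P)$ and every $K$.

As a second example, take single-antenna users of power $P$, and draw all channel coefficients independently from $\cN(0,1)$. By the singular value bounds in \cite{ds}, condition (\ref{cond}) holds with probability at least $1-(K+1)e^{-t^2/2}$ whenever $t>0$ and
\[
\sqrt{n_{\text B}}\ge\sqrt K+t+\sqrt{(\sqrt{n_{\text E}}+t)^2+1/P}.
\]
\end{remark}

The proof also gives an optimality certificate for the nonconvex precoder design problem studied in \cite{xywc}.

\begin{corollary}\label{cor}
Replace (\ref{cov}) by $\frac1n\sum_i\E\|X_{ki}\|^2\le P_k$. Suppose that $\bQ_1,\dots,\bQ_K\succ0$ satisfy $\tr\bQ_k=P_k$, condition (\ref{cond}), and the stationarity equations
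\begin{equation}\label{kkt}
\bH_k^\T\bC_\cK^{-1}\bH_k-\bG_k^\T\bE_\cK^{-1}\bG_k=\lambda_k\bI,\quad\forall\,k\in\cK,
\end{equation}
for some numbers $\lambda_k$. Then the secrecy sum capacity is $f(\cK,\cK)$.
\end{corollary}

\pf See Section~\ref{sec:cor}.\epf

Condition (\ref{scalar}) can be written as $\beta_k-\gamma_k\ge\gamma_k/\beta_k$. The next theorem shows that this margin cannot be replaced by anything smaller than $\gamma_k/(2\beta_k)$.

\begin{theorem}\label{th:sharp}
Let $\beta>0$ and $\beta^2/(\beta+\frac12)<\gamma<\beta$. There is a channel with two single-antenna users, $\bH=\bI_2$, $P_1=P_2=\beta$, $\gamma_1=\gamma$ and $\gamma_2\le\beta^2/(1+\beta)$, for which $\mathscr C$ is strictly larger than $\mathscr R$.
\end{theorem}

\pf See Appendix~\ref{app:sharp}.\epf

For a strong eavesdropper, Theorem~\ref{th:main} still gives an outer bound, because the eavesdropper can add noise to its own output. In the symmetric case this bound on the sum rate is tight at high SNR.

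\begin{theorem}\label{th:strong}
Consider $K\ge2$ single-antenna users with $\bH=\bI_K$, $P_k=\beta$ and $Z=\sqrt{\gamma/\beta}\sum_kX_k+N_{\text E}$. Let $C_\Sigma$ be the secrecy sum capacity, and let $\gamma_0=\beta^2/(1+\beta)$. If $\gamma\le\gamma_0$, then
\[
C_\Sigma=KC(\beta)-C(K\gamma).
\]
If $\gamma>\gamma_0$, then
\begin{equation}\label{strong}
(K-1)C(\beta)-\tfrac12\log K\le C_\Sigma\le KC(\beta)-C(K\gamma_0),
\end{equation}
and these two bounds differ by at most $\log(1+1/\beta)$.
\end{theorem}

\pf See Appendix~\ref{app:strong}.\epf

The lower bound in (\ref{strong}) does not depend on $\gamma$. It exceeds the Gaussian value $KC(\beta)-C(K\gamma)$ exactly when $\gamma>\beta+1-1/K$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Assume (\ref{cond}), and put $\bS_k=\bB_k^{-1}$ and $r_k=\beta_k/(1+\beta_k)$. The last two lines of (\ref{cond}) give
\begin{equation}\label{cond2}
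\bG_k\bS_k\bG_k^\T\preceq r_k\bI,\qquad r_k(\bQ_k+\bS_k)\preceq\bQ_k.
\end{equation}
For $\cS\subseteq\cK$, write
\[
Y_\cS=\sum_{k\in\cS}\bH_kX_k+N_{\text B},\qquad Z_\cS=\sum_{k\in\cS}\bG_kX_k+N_{\text E}.
\]
Let $A_k=X_k+N_k$, where the $N_k\sim\cN(0,\bS_k)$ are independent. We shall use two simulations.

\emph{(S1)} Let $\bL=(\bH^\T\bH)^{-1}\bH^\T$, with block rows $\bL_k$. Then $\bL\bH=\bI$ and $\bL\bL^\T=(\bH^\T\bH)^{-1}\preceq\diag(\bS_1,\dots,\bS_K)$. Multiply $Y_\cS$ by $\bL$ and add independent Gaussian noise whose covariance is the difference of the last two matrices. The blocks indexed by $\cS$ then have the same conditional law, given the inputs, as $A_\cS$.

\emph{(S2)} By (\ref{cond2}), $\bG_kX_k+N_{\text E}$ can be simulated from $A_k$ by multiplying by $\bG_k$ and adding independent noise of covariance $\bI-\bG_k\bS_k\bG_k^\T\succ0$.

\subsection{Achievability}

We use the following known result. It is stated in \cite[Lemma 1]{xcp} and proven for every $K$ in \cite[Lemma 1 and Theorem 2]{xwc1}. We apply it to the $m$-fold extension of the channel. The passage from finite alphabets to Gaussian channels with input constraints is by the usual quantization argument \cite[Sec.~3.4]{egk}.

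\begin{lemma}\label{lem:ach}
Let $X_1^m,\dots,X_K^m$ be independent and satisfy (\ref{cov}) with $n=m$. Suppose that $I(X_\cS^m;Y^m|X_{\bar\cS}^m)>I(X_\cS^m;Z^m)$ for all nonempty $\cS$. Then $\mathscr C$ contains every nonnegative tuple that satisfies (\ref{region}) with $f(\cS,\cT)$ replaced by
\[
\tfrac1m\big[I(X_\cS^m;Y^m|X_{\bar\cS}^m)-I(X_\cT^m;Z^m)\big].
\]
\end{lemma}

For any independent inputs and any $\cT\subseteq\cK$, we have
\begin{align}
I(X_\cT^n;Z^n)&\overset{(a)}{\le}\sum_{k\in\cT}I(X_k^n;Z^n|X^n_{\cK\setminus\{k\}})\nonumber\\
&\overset{(b)}{\le}\sum_{k\in\cT}I(X_k^n;A_k^n)=I(X_\cT^n;A_\cT^n)\nonumber\\
&\overset{(c)}{\le}I(X_\cT^n;Y^n|X_{\bar\cT}^n),\label{capable}
\end{align}
where $(a)$ follows from the chain rule and independence, $(b)$ from (S2), and $(c)$ from (S1). For inputs $X_k\sim\cN(0,\bQ_k)$ and $\cT\ne\emptyset$, step $(b)$ is strict because $r_k<1$. Lemma~\ref{lem:ach} with $m=1$ therefore gives $\mathscr R\subseteq\mathscr C$.

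\subsection{A multi-letter outer bound}

\begin{lemma}\label{lem:multi}
For a sequence of codes achieving a given tuple, and for all $\cT\subseteq\cS\subseteq\cK$,
\begin{multline}\label{multi}
n\Big(\sum_{k\in\cS}\Rs_k+\sum_{k\in\cS\setminus\cT}\Ro_k\Big)\\
\le I(X_\cS^n;Y^n|X_{\bar\cS}^n)-I(X_\cT^n;Z^n)+o(n).
\end{multline}
\end{lemma}

\pf The left side is the entropy of $(M_\cS,W_{\cS\setminus\cT})$, and these messages are independent of $X_{\bar\cS}^n$. By Fano's inequality and data processing, it is at most $o(n)$ plus
\begin{multline*}
I(M_\cT,X_{\cS\setminus\cT}^n;Y^n|X_{\bar\cS}^n)\\
=I(X_\cS^n;Y^n|X_{\bar\cS}^n)-I(X_\cT^n;Y^n|M_\cT,X_{\bar\cT}^n).
\end{multline*}
The inputs remain independent given $M_\cT$. Hence (\ref{capable}) holds conditionally on $M_\cT$, and
\begin{align*}
I(X_\cT^n;Y^n|M_\cT,X_{\bar\cT}^n)&\ge I(X_\cT^n;Z^n|M_\cT)\\
&=I(X_\cT^n;Z^n)-I(M_\cT;Z^n).
\end{align*}
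The last term is $o(n)$ by the secrecy constraint.\epf

\subsection{Optimality of Gaussian inputs}

It remains to bound the right side of (\ref{multi}). For a random vector $U$ and a matrix $\bC\succ0$, let $D(U\|\bC)$ be the relative entropy of the law of $U$ with respect to $\cN(0,\bC)$. The following theorem is the main step.

\begin{theorem}\label{th:ext}
Let $X$ and $J$ be independent zero-mean random vectors with finite second moments. Let $N\sim\cN(0,\bS)$ and $N'\sim\cN(0,\bI)$ be independent of $(X,J)$. Suppose that $\bS\succ0$, $\bQ\succ0$, $\bV\succeq0$ and $0<r<1$, and that
\begin{equation}\label{extcond}
\bG\bS\bG^\T\preceq r\bI,\qquad r(\bQ+\bS)\preceq\bQ.
\end{equation}
Then
\begin{multline}\label{ext}
D(\bG X+J+N'\,\|\,\bG\bQ\bG^\T+\bV+\bI)\\
\le D(X+N\,\|\,\bQ+\bS)+D(J+N'\,\|\,\bV+\bI).
\end{multline}
\end{theorem}

\pf See Appendix~\ref{app:ext}.\epf

The matrices $\bQ$ and $\bV$ need not be the covariances of $X$ and $J$, and the dimensions are arbitrary. The theorem can therefore be applied directly to whole codewords.

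\begin{lemma}\label{lem:tangent}
Let $X_1^n,\dots,X_K^n$ be independent with finite second moments, and put $\bK_k=\frac1n\sum_i\operatorname{Cov}(X_{ki})$. For all $\cT\subseteq\cS\subseteq\cK$,
\begin{multline}\label{tangent}
\tfrac1n\big[I(X_\cS^n;Y^n|X_{\bar\cS}^n)-I(X_\cT^n;Z^n)\big]\\
\le f(\cS,\cT)-\frac12\sum_{k\in\cK}\tr\big(\bLam_k(\bQ_k-\bK_k)\big),
\end{multline}
where
\begin{multline*}
\bLam_k=1_{\{k\in\cS\}}\bH_k^\T\bC_\cS^{-1}\bH_k\\
+1_{\{k\notin\cT\}}\bG_k^\T\bE_{\bar\cT}^{-1}\bG_k-\bG_k^\T\bE_\cK^{-1}\bG_k.
\end{multline*}
Moreover, $\bLam_k\succeq0$ for all $k$.
\end{lemma}

\pf Subtracting a constant from each input changes no term of (\ref{tangent}), so we assume that all inputs have zero mean. Write $D_n(U\|\bC)$ for $D(U^n\|\bI_n\otimes\bC)$. If $U^n$ has zero mean and average per-letter covariance $\bK$, then
\begin{multline*}
h(U^n)=\tfrac n2\log\det(2\pi e\bC)-D_n(U\|\bC)\\
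-\tfrac n2\tr\big(\bC^{-1}(\bC-\bK)\big).
\end{multline*}
The bracket in (\ref{tangent}) equals
\[
h(Y_\cS^n)-h(N_{\text B}^n)+h(Z_{\bar\cT}^n)-h(Z^n).
\]
Apply the above identity to $Y_\cS^n$, $Z_{\bar\cT}^n$ and $Z^n$, with $\bC_\cS$, $\bE_{\bar\cT}$ and $\bE_\cK$ in place of $\bC$. This shows that (\ref{tangent}) is equivalent to
\begin{equation}\label{goal}
D_n(Z\|\bE_\cK)-D_n(Z_{\bar\cT}\|\bE_{\bar\cT})\le D_n(Y_\cS\|\bC_\cS).
\end{equation}

To prove (\ref{goal}), add the users of $\cT$ to $\bar\cT$ one at a time. Suppose that user $k$ is added to the current set $\mathcal U$. Apply Theorem~\ref{th:ext} with $X=X_k^n$ and $J=\sum_{j\in\mathcal U}(\bI_n\otimes\bG_j)X_j^n$. For $\bG,\bS,\bQ,\bV$, take the $n$-fold block diagonal versions of $\bG_k,\bS_k,\bQ_k,\bE_{\mathcal U}-\bI$. Condition (\ref{extcond}) holds by (\ref{cond2}), so
\begin{multline*}
D_n(Z_{\mathcal U\cup\{k\}}\|\bE_{\mathcal U\cup\{k\}})-D_n(Z_{\mathcal U}\|\bE_{\mathcal U})\\
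\le D_n(A_k\|\bQ_k+\bS_k).
\end{multline*}
Summing, the left side of (\ref{goal}) is at most $\sum_{k\in\cT}D_n(A_k\|\bQ_k+\bS_k)$.

The map in (S1) takes the law of $Y_\cS^n$ to the product of the laws of $A_k^n$, $k\in\cT$. The same map takes $\cN(0,\bI_n\otimes\bC_\cS)$ to the product of the laws $\cN(0,\bI_n\otimes(\bQ_k+\bS_k))$. By data processing, the last sum is at most $D_n(Y_\cS\|\bC_\cS)$. This proves (\ref{goal}).

We now check the sign of $\bLam_k$. If $k\notin\cT$, then $\bLam_k\succeq0$ because $\bE_{\bar\cT}\preceq\bE_\cK$. Let $k\in\cT$. We have
\[
\bL_k\bH_k=\bI,\qquad\bL_k\bC_\cS\bL_k^\T=\bQ_k+\bL_k\bL_k^\T\preceq\bQ_k+\bS_k.
\]
Since $\bC_\cS^{-1}\succeq\bL_k^\T(\bL_k\bC_\cS\bL_k^\T)^{-1}\bL_k$, it follows that
\[
\bH_k^\T\bC_\cS^{-1}\bH_k\succeq(\bQ_k+\bS_k)^{-1}.
\]
On the other hand, $\bE_\cK\succeq\bG_k(\bQ_k+\bS_k)\bG_k^\T+(1-r_k)\bI$. By the elementary inequality (\ref{quad}) in Appendix~\ref{app:ext} with $y=0$, this gives $\bG_k^\T\bE_\cK^{-1}\bG_k\preceq(\bQ_k+\bS_k)^{-1}$. Hence $\bLam_k\succeq0$.\epf

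Every code satisfies $\bK_k\preceq\bQ_k$, so the traces in (\ref{tangent}) are nonnegative. Lemmas~\ref{lem:multi} and \ref{lem:tangent} now give $\mathscr C\subseteq\mathscr R$, which completes the proof of Theorem~\ref{th:main}.

\begin{remark}
Reference \cite{xcp} showed that the proof in \cite{ty2} fails. The argument of Lemma~\ref{lem:multi} shows that the claimed region itself, as restated in \cite[Remark 1]{xcp}, is not achievable. Consider the scalar channel $Y=X_1+X_2+N_{\text B}$, $Z=\sqrt\eta(X_1+X_2)+N_{\text E}$ with $0<\eta<1$, and put $P=P_1+P_2$. For $\cT=\{1\}$, inequality (\ref{capable}) holds by degradedness, so (\ref{multi}) holds with $\cS=\cK$. The entropy power argument of \cite{ty1} gives $h(Y^n)-h(Z^n)\le n[C(P)-C(\eta P)]$, and $I(X_2^n;Z^n|X_1^n)\le nC(\eta P_2)$. Therefore
\[
\Rs_1+\Rs_2+\Ro_2\le C(P)-C(\eta P)+C(\eta P_2).
\]
In the claimed region, set $\Ro_1=\Rs_2=0$, maximize $\Rs_1$, and then maximize $\Ro_2$. The resulting sum is the least of $C(P)$, $C(P)-C(\eta P)+C(P_2)$ and $C(P_1)+C(P_2)-C(\eta P)+C(\eta P_2)$. All three violate the bound.
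\end{remark}

\subsection{Proof of Corollary \ref{cor}}\label{sec:cor}

Lemmas~\ref{lem:multi} and \ref{lem:tangent} do not use (\ref{cov}). Take $\cT=\cS=\cK$. By (\ref{kkt}), $\bLam_k=\lambda_k\bI$, and hence $\lambda_k\ge0$. Since $\tr\bK_k\le P_k=\tr\bQ_k$, the secret sum rate is at most $f(\cK,\cK)$.

For achievability, set the open rates to zero. Then (\ref{region}) reduces to $\sum_{k\in\cS}\Rs_k\le f(\cS,\cS)$ for all $\cS$. The function $\cS\mapsto f(\cS,\cS)$ is nonnegative by (\ref{capable}), submodular by (\ref{f}), and zero at $\emptyset$. These inequalities therefore define a polymatroid with rank function $\min_{\cS'\supseteq\cS}f(\cS',\cS')$ \cite{edmonds}. Its largest coordinate sum is $f(\cK,\cK)$.

\section{Conclusions}

In this paper, we found the capacity region of the $K$-user Gaussian vector MAC-WT channel with confidential and open messages under covariance constraints and condition (\ref{cond}). Random Gaussian codebooks at constant power are optimal there. We showed that the margin in the condition is tight to within a factor of two, and that aligned codes take over in a symmetric channel with a stronger eavesdropper. The exact region remains open when (\ref{cond}) fails, and so does the full region for multi-antenna users under total power constraints.

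\appendices

\section{Proof of Theorem \ref{th:ext}}\label{app:ext}

For a random vector $U$ and $\bC\succ0$, write $\|U\|_\bC^2=\E[U^\T\bC^{-1}U]$. Put
\[
\bC_A=\bQ+\bS,\quad\bC_F=\bV+\bI,\quad\bC_Z=\bG\bQ\bG^\T+\bC_F.
\]
We use three standard facts.

First, if $U$ has density $p$, let $\theta(U)=\bC\nabla\log p(U)+U$. Suppose that $U$ has finite second moments and finite $D(U\|\bC)$. Let $U_t=e^{-t}U+\sqrt{1-e^{-2t}}\,U^*$, with $U^*\sim\cN(0,\bC)$ independent of $U$. The integral form of de Bruijn's identity \cite{barron} is
\begin{equation}\label{debruijn}
D(U\|\bC)=\int_0^\infty\|\theta(U_t)\|_\bC^2\,dt,
\end{equation}
where $\theta(U_t)$ is formed with the density of $U_t$.

Second, let $(N,N')$ be jointly Gaussian with all canonical correlations at most $\sqrt r$. Then every zero-mean square-integrable function $u(N)$ satisfies \cite{lancaster}
\begin{equation}\label{maxcorr}
\E\big[(\E[u(N)|N'])^2\big]\le r\,\E[u(N)^2].
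\end{equation}

Third, for $\bA_1,\bA_2\succ0$ and all vectors $x,y$,
\begin{multline}\label{quad}
(\bG x+y)^\T(\bG\bA_1\bG^\T+\bA_2)^{-1}(\bG x+y)\\
\le x^\T\bA_1^{-1}x+y^\T\bA_2^{-1}y.
\end{multline}
Indeed, the left side is the minimum of the right side over all pairs with the same value of $\bG x+y$.

\textbf{Reduction to one time instant.}
Let $X^*\sim\cN(0,\bQ)$ and $J^*\sim\cN(0,\bV)$ be independent of each other and of everything else. Put
\begin{align*}
X_t&=e^{-t}X+\sqrt{1-e^{-2t}}\,X^*,\\
J_t&=e^{-t}J+\sqrt{1-e^{-2t}}\,J^*.
\end{align*}
Then $X_t+N$, $J_t+N'$ and $\bG X_t+J_t+N'$ have the laws required in (\ref{debruijn}) for $\bC_A$, $\bC_F$ and $\bC_Z$, respectively. The vectors $X_t$ and $J_t$ are again independent with zero mean.

Fix $t$ and drop it from the notation. Let
\[
A=X+N,\qquad F=J+N',\qquad Z=\bG X+F,
\]
and let $\phi=\theta(A)$, $\psi=\theta(F)$ and $\zeta=\theta(Z)$, each formed with its own reference matrix. By (\ref{debruijn}), it suffices to prove
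\begin{equation}\label{fisher}
\|\zeta\|_{\bC_Z}^2\le\|\phi\|_{\bC_A}^2+\|\psi\|_{\bC_F}^2.
\end{equation}

\textbf{Coupling the noises.}
Inequality (\ref{fisher}) does not depend on the joint law of $N$ and $N'$. We choose $N'=\bG N+N''$, where $N''\sim\cN(0,\bI-\bG\bS\bG^\T)$ is independent of $(X,J,N)$. Then $Z=\bG A+J+N''$ and $\E[N|N']=\bS\bG^\T N'$. The canonical correlations of $(N,N')$ are the singular values of $\bG\bS^{1/2}$, which are at most $\sqrt r$ by (\ref{extcond}).

The score of $A$ is $-\bS^{-1}\E[N|A]$. Those of $F$ and $Z$ are $-\E[N'|F]$ and $-\E[N'|Z]$. Hence
\begin{align*}
\phi&=\E[X-\bQ\bS^{-1}N\,|\,A],\\
\psi&=\E[J-\bV N'\,|\,F],\\
\zeta&=\E[\bG X+J-(\bG\bQ\bG^\T+\bV)N'\,|\,Z].
\end{align*}
In particular, all three are square-integrable, and $\E\phi=\E X=0$.

The first formula is unchanged if we also condition on $(J,N'')$, and the second if we also condition on $X$. In both cases the enlarged conditioning determines $Z$. Moreover, $\E[N|X,J,N']=\bS\bG^\T N'$, so $\E[N|Z]=\bS\bG^\T\E[N'|Z]$. The tower property now gives
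\begin{equation}\label{proj}
\zeta=\E[\bG\phi+\psi\,|\,Z].
\end{equation}

\textbf{Splitting $\phi$.}
The vectors $\phi$ and $\psi$ are correlated through the noise. To isolate this correlation, define
\[
\bar\phi=\E[\phi|N],\quad\phi_1=\E[\bar\phi|N'],\quad\phi_2=\E[\phi-\bar\phi\,|\,X,N'].
\]
Since $X$, $J$ and $(N,N')$ are independent, we have
\[
\E[\phi|X,J,N']=\phi_1+\phi_2,\qquad\E[\phi_2|J,N']=0.
\]
The output $Z$ is a function of $(X,J,N')$, so (\ref{proj}) becomes
\[
\zeta=\E[(\bG\phi_1+\psi)+\bG\phi_2\,|\,Z].
\]
The term $\bG\phi_1+\psi$ is a function of $(J,N')$, and is therefore uncorrelated with $\phi_2$. By Jensen's inequality,
\begin{equation}\label{split}
\|\zeta\|_{\bC_Z}^2\le\|\bG\phi_1+\psi\|_{\bC_Z}^2+\|\bG\phi_2\|_{\bC_Z}^2.
\end{equation}

The first term satisfies
\begin{align}
\|\bG\phi_1+\psi\|_{\bC_Z}^2&\overset{(a)}{\le}\|\phi_1\|_\bQ^2+\|\psi\|_{\bC_F}^2\nonumber\\
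&\overset{(b)}{\le}r\|\bar\phi\|_\bQ^2+\|\psi\|_{\bC_F}^2\nonumber\\
&\overset{(c)}{\le}\|\bar\phi\|_{\bC_A}^2+\|\psi\|_{\bC_F}^2.\label{first}
\end{align}
Here $(a)$ is (\ref{quad}) with $\bA_1=\bQ$ and $\bA_2=\bC_F$. Step $(b)$ is (\ref{maxcorr}), applied to each coordinate of the zero-mean vector $\bQ^{-1/2}\bar\phi$. Step $(c)$ holds because $r\bQ^{-1}\preceq\bC_A^{-1}$ by (\ref{extcond}).

For the second term, write $\bC_Z=\bG\bC_A\bG^\T+(\bC_F-\bG\bS\bG^\T)$, where the matrix in parentheses is positive definite. By (\ref{quad}) with $y=0$, Jensen's inequality and orthogonality,
\begin{align}
\|\bG\phi_2\|_{\bC_Z}^2\le\|\phi_2\|_{\bC_A}^2&\le\|\phi-\bar\phi\|_{\bC_A}^2\nonumber\\
&=\|\phi\|_{\bC_A}^2-\|\bar\phi\|_{\bC_A}^2.\label{second}
\end{align}
Substituting (\ref{first}) and (\ref{second}) into (\ref{split}) gives (\ref{fisher}), and Theorem~\ref{th:ext} follows.

\begin{remark}
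The zero-mean assumption cannot be dropped. In the scalar case with $\bG=1$, take Gaussian $X$ and $J$ with variances $\bQ$ and $\bV$ and means $\bC_A$ and $\bC_F$. Then (\ref{ext}) would say $\bC_A+\bC_F\le\bC_Z$, which is false. A codeword can be centered for free, but a symbol conditioned on past outputs is not centered. This is why we do not single-letterize. Centering plays a similar role in the symmetrized Talagrand inequality \cite{fathi}.
\end{remark}

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

Let $Y_k=X_k+N_k$ with independent standard noises, and let $Z=g_1X_1+g_2X_2+N_{\text E}$. Take $g_1^2=\gamma/\beta$ and a small $g_2>0$. Since $g_1,g_2<1$, inequality (\ref{capable}) holds, strictly for Gaussian inputs of positive power. Lemma~\ref{lem:ach} therefore applies to such inputs, and $\mathscr R\subseteq\mathscr C$.

For Gaussian inputs of powers $(p,q)$, put
\[
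a=1+p,\qquad b=(1+g_2^2q)/g_1^2,\qquad c=p+b.
\]
The bound on $\Rs_1$ with $\cS=\cT=\{1\}$ is
\[
f_1(p,q)=\tfrac12\log(ab/c).
\]
The Hessian of $\log(ab/c)$ in the variables $(p,b)$ has determinant
\[
\Big(\frac1{c^2}-\frac1{a^2}\Big)\Big(\frac1{c^2}-\frac1{b^2}\Big)-\frac1{c^4}=\frac{2p(b-1)-1}{a^2b^2c^2}.
\]
At $p=q=\beta$ and $g_2=0$, the numerator is $2\beta(\beta/\gamma-1)-1$. This is negative because $\gamma>\beta^2/(\beta+\frac12)$. Fix $g_2>0$ so small that it remains negative and that $g_2^2\le\beta/(1+\beta)$. The Hessian then has a positive eigenvalue, and $b$ is an increasing affine function of $q$. Hence there are arbitrarily small $(u,v)$ with
\[
\tfrac12f_1(\beta+u,\beta+v)+\tfrac12f_1(\beta-u,\beta-v)>f_1(\beta,\beta).
\]

Set all rates other than $\Rs_1$ to zero. At $p=q=\beta$, every other bound on $\Rs_1$ in (\ref{region}) is strictly larger than $f_1$. This is clear except for the bounds with $2\in\cT$, and these are at least
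\[
f(\cK,\cK)=f_1+C(\beta)-C(g_2^2\beta)>f_1.
\]
Apply Lemma~\ref{lem:ach} with $m=2$, using powers $(\beta+u,\beta+v)$ in one slot and $(\beta-u,\beta-v)$ in the other. For small $(u,v)$, this achieves some $\Rs_1>f_1(\beta,\beta)$, which is impossible in $\mathscr R$.

\section{Proof of Theorem \ref{th:strong}}\label{app:strong}

For $\gamma\le\gamma_0$, the claim is Corollary~\ref{cor}, since (\ref{kkt}) is automatic for single-antenna users. For $\gamma>\gamma_0$, the eavesdropper can simulate the channel with parameter $\gamma_0$, which gives the upper bound in (\ref{strong}). The two bounds differ by
\[
\frac12\log\frac{K(1+\beta)}{1+K\gamma_0}\le\frac12\log\frac{1+\beta}{\gamma_0}=\log\Big(1+\frac1\beta\Big).
\]
It remains to prove the lower bound, which we may assume to be positive. The users send words from cosets of one linear code. This idea is due to K\"orner and Marton \cite{km}, and was used for secrecy by He and Yener \cite{heyener}.

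\textbf{Input distribution.}
Take a zero-mean Gaussian variable of variance slightly below $\beta$, round it to the nearest multiple of $\delta$, and clip it to $[-L\delta,L\delta]$. Let $X_1,\dots,X_K$ be independent copies of the result, and let $T=\sum_kX_k$. Adding a uniform dither to $T$ shows that
\[
H(T)+\log\delta\le\tfrac12\log\big(2\pi e(K\E X_1^2+\delta^2/12)\big).
\]
Also, $H(X_1)+\log\delta$ approaches the entropy of the Gaussian variable as $L\to\infty$ and then $\delta\to0$. For any $\epsilon>0$, we can therefore arrange that $\E X_1^2<\beta$ and
\begin{equation}\label{input}
I(X_1;Y_1)\ge C(\beta)-\epsilon,\quad H(T)-H(X_1)\le\tfrac12\log K+\epsilon.
\end{equation}
Here $Y_k$ is the $k$-th coordinate of $Y$.

\textbf{Cosets.}
Choose a prime $p>2KL$, and regard $X_k/\delta$ and $T/\delta$ as elements of $\mathbb F_p$. Let $X_k^m$ be i.i.d.\ sequences, and put $\rho=H(X_1|Y_1)$. By linear source coding with side information \cite{csiszar}, for large $m$ there is an $\mathbb F_p$-linear map $\ell$ such that $U_k=\ell(X_k^m/\delta)$ satisfies
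\[
H(U_k)\le m(\rho+\epsilon),\qquad H(X_k^m|Y_k^m,U_k)\le m\epsilon.
\]
The second inequality implies $H(U_k)\ge m(\rho-\epsilon)$.

Let $U=(U_1,\dots,U_K)$. The inputs are independent given $U$, and
\begin{align*}
I_{\text B}&:=I(X_k^m;Y_k^m|U)\\
&=mH(X_1)-H(U_k)-H(X_k^m|Y_k^m,U_k)\\
&\ge m\big(I(X_1;Y_1)-2\epsilon\big).
\end{align*}
By linearity, $\sum_kU_k=\ell(T^m/\delta)$ is a function of $T^m$. Its entropy is at least $H(U_1)$, because the $U_k$ are independent. Hence, for every $\gamma$,
\begin{align*}
I_{\text E}&:=I(X_\cK^m;Z^m|U)\le H\Big(T^m\Big|\sum_kU_k\Big)\\
&\le m\big(H(T)-\rho+\epsilon\big).
\end{align*}
Since $\rho=H(X_1)-I(X_1;Y_1)$, these bounds and (\ref{input}) give
\[
\tfrac1m(KI_{\text B}-I_{\text E})\ge(K-1)C(\beta)-\tfrac12\log K-(3K+1)\epsilon.
\]

\textbf{Rates.}
By symmetry and conditional independence, the increments $I(X_j^m;Z^m|X_1^m,\dots,X_{j-1}^m,U)$ are nondecreasing in $j$. Thus $I(X_\cT^m;Z^m|U)\le|\cT|I_{\text E}/K$. For all $\cT\subseteq\cS$, it follows that
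\begin{multline*}
I(X_\cS^m;Y^m|X_{\bar\cS}^m,U)-I(X_\cT^m;Z^m|U)\\
\ge|\cS|\,(I_{\text B}-I_{\text E}/K),
\end{multline*}
and the right side is positive for small $\epsilon$ and nonempty $\cS$.

Fix a long deterministic sequence of values of $U$ whose empirical distribution is close to the law of $U$. In each block, draw the inputs from their conditional laws given the corresponding value. These inputs are independent across users and satisfy the power constraint. Their mutual informations per block are arbitrarily close to the conditional ones above. Lemma~\ref{lem:ach} then shows that equal secret rates arbitrarily close to $(I_{\text B}-I_{\text E}/K)/m$ are achievable. Letting $\epsilon\to0$ gives the lower bound in (\ref{strong}).

\end{document}
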